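\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EXA}[THM]{Example}
\newcommand{\vc}{\bm}
\newcommand{\ol}{\overline}
\newcommand{\ool}[1]{\overline{\overline{\bm{#1}}}}
\newcommand{\wt}{\widetilde}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\re}{{\rm e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf SHARP WORST-CASE LEVEL-WISE ERROR BOUNDS FOR
THE LEVEL-INCREMENT TRUNCATION OF
REFLECTED M/G/1-TYPE MARKOV CHAINS}
\end{center}
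\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies how large the level-wise error of the level-increment (LI) truncation approximation can be. We consider stable M/G/1-type Markov chains with a reflecting boundary. We assume that, in every phase, a downward step with no change of phase has probability at least $\mu>0$. Let $\delta_N$ be the mean increment removed by truncation at $N$. We prove that the error at each state is at most $\delta_N/\mu$. We also prove that the largest ratio of the error at level $k$ to $\delta_N/\mu$, over all $N$ and all such chains with at most $M$ phases, has the exact order $\min\{M,\log(k+2)\}$. The main result is that the logarithm persists in the limit $N\to\infty$ when the number of phases is unrestricted. Thus the constant in the convergence formula of Ouchi and Masuyama has the worst-case order $\mu^{-1}\log(k+2)$ in this class. It follows that the supremum, over stable BMAP/M/1 queues, of the ratio of the probability of $k$ customers to the idle probability has the order $\log(k+2)$.
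\end{abstract}

\section{Introduction}

The stationary distribution $\vc\pi=(\vc\pi(0),\vc\pi(1),\dots)$ of an M/G/1-type Markov chain \cite{Neut89} is usually computed by Ramaswami's recursion \cite{Rama88}. The recursion contains infinite sums, and so in practice every upward jump of the level is capped at some $N$. The stationary distribution $\vc\pi^{(N)}$ of the capped chain is called the {\it level-increment (LI) truncation approximation}.

Ouchi and Masuyama \cite{OM22} analyzed its error, motivated by the problem of choosing $N$ for a prescribed accuracy. Let $\sigma<0$ be the mean drift of the level, and let $\delta_N$ be the mean increment removed by the truncation. When the integrated tail of the increments is long-tailed, their level-wise formula can be written as
\begin{equation}\label{eq:OM}
\lim_{N\to\infty}\frac{\vc\pi^{(N)}(k)-\vc\pi(k)}{\delta_N}=\frac{\vc\pi(k)}{-\sigma},\qquad k=0,1,\dots.
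\end{equation}
The same authors subsequently treated light-tailed increments \cite{OM22b}, and the total-variation error for an aperiodic $G$-matrix \cite{OM23}.

These formulas concern one fixed chain. They do not tell us how large the constant in (\ref{eq:OM}) can be, or how large the error can be before the limit is approached. Non-asymptotic bounds are known for block-augmented truncations \cite{Masu15,Masu17} and for general perturbations of Markov chains \cite{RS18}, but they involve drift functions or ergodicity constants of the chain. We know of no earlier bound for the LI truncation that is uniform in the load and the phase process, and of no corresponding lower bound.

The main contribution of this paper is to determine how far (\ref{eq:OM}) can be strengthened to such a uniform bound. We consider stable chains that are reflected at level zero. We assume that a downward step with no change of phase has probability at least $\mu>0$ in every phase. This class contains all stable BMAP/M/1 queues after uniformization. For a chain in the class with $M$ phases, we prove that
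\begin{equation}\label{eq:intro}
\|\vc\pi^{(N)}(k)-\vc\pi(k)\|\le\min\{M,\,C\log(k+2)\}\,\frac{\delta_N}{\mu}\qquad\mbox{for all $N$ and $k$},
\end{equation}
where $C$ is an absolute constant. We then give two constructions. The first shows that $\log(k+2)$ cannot be improved even in the limit (\ref{eq:OM}), if the number of phases may depend on $k$. It is a BMAP/M/1 queue in which having $k$ customers is more likely than being empty by a factor of order $\log k$. The second shows that (\ref{eq:intro}) is sharp, up to an absolute constant, for every pair $(M,k)$ and a suitable $N$.

The first construction exploits the fact that, in a nearly critical queue, past arrivals alone carry information about the order of magnitude of the queue length. A closely related effect was found by Mallein and Mi\l o\'s \cite{MM18} for a random walk above a quenched random wall. The construction was also suggested by the singularity of parabolic measure on rough boundaries \cite{KW80} and by Stein's converse maximal inequality \cite{Stei69}, although we use none of these results. The upper bound borrows the extraction of a Bernoulli part from local limit theory \cite{McDo79}, and the fact that averaging decreases the triangular discrimination between two measures.

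The remainder of the paper has four sections. Section~\ref{sec:model} describes the chains and their truncation. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:concl} concludes the paper. The longer proofs are in the appendices.

\section{Reflected M/G/1-type Markov Chains}\label{sec:model}

This section has three subsections, which cover notation, the class of chains, and the LI truncation.

\subsection{Notation and conventions}

Let $\bbZ_+=\{0,1,\dots\}$, $\bbN=\{1,2,\dots\}$, $x^+=\max(x,0)$, and $x^-=(-x)^+$. We write $\one(\cdot)$ for the indicator function, $\vc e$ for a column vector of ones, and $\vc I$ for the identity matrix. Absolute values of vectors and matrices are taken entrywise, and $\|\vc x\|=|\vc x|\vc e$ for a row vector $\vc x$. The letters $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

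\subsection{Definition and basic assumptions}

An M/G/1-type Markov chain $\{(X_t,J_t)\}$, with level $X_t\in\bbZ_+$ and phase $J_t$, has the transition probability matrix
\[
\vc P=\begin{pmatrix}
\vc B(0)&\vc B(1)&\vc B(2)&\cdots\\
\vc B(-1)&\vc A(0)&\vc A(1)&\cdots\\
\vc O&\vc A(-1)&\vc A(0)&\cdots\\
\vdots&\vdots&\vdots&\ddots
\end{pmatrix},
\]
where all blocks are finite and the $\vc A(n)$ are $M\times M$. We set $\vc A(n)=\vc O$ for $n\le-2$. Let $\ol{\vc A}(n)=\sum_{m>n}\vc A(m)$ and $\ool A(n)=\sum_{m>n}\ol{\vc A}(m)$, and define $\ol{\vc B}(n)$ and $\ool B(n)$ in the same way.

\begin{ASSU}\label{as:stable}
The matrix $\vc A=\sum_n\vc A(n)$ is irreducible and stochastic, with stationary vector $\vc\varpi$, and $\sigma:=\vc\varpi\sum_n n\vc A(n)\vc e<0$.
\end{ASSU}

\begin{ASSU}\label{as:refl}
$\vc B(0)=\vc A(-1)+\vc A(0)$, and $\vc B(n)=\vc A(n)$ for $n\ne0$.
\end{ASSU}

We call a chain {\it stable} under Assumption~\ref{as:stable} and {\it reflected} under Assumption~\ref{as:refl}. A reflected chain satisfies
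\[
X_{t+1}=(X_t+\xi_{t+1})^+,\qquad
\PP(\xi_{t+1}=n,\,J_{t+1}=j\mid J_t=i)=(\vc A(n))_{i,j}.
\]
By Loynes' construction \cite{Loyn62}, a stable reflected chain has a unique stationary distribution $\vc\pi=(\pi(k,j))$, whether or not $\vc P$ is irreducible. Clearly $\sum_k\vc\pi(k)=\vc\varpi$. In steady state $X_1-X_0$ is integrable and hence has mean zero, so that
\begin{equation}\label{eq:balance}
\vc\pi(0)\vc A(-1)\vc e=-\sigma.
\end{equation}

We define
\[
\mu=\min_i(\vc A(-1))_{i,i}.
\]
A stable reflected chain with $\vc A(-1)=\mu\vc I$ and $0<\mu<1$ is called a {\it BMAP/M/1 chain}. These chains are the uniformized queue length processes of stable BMAP/M/1 queues. For them, (\ref{eq:balance}) reads $-\sigma=\mu\vc\pi(0)\vc e$.

\subsection{The LI truncation approximation}

For $N\in\bbN$, let $\vc A^{(N)}(n)$ equal $\vc A(n)$ for $n<N$, $\ol{\vc A}(N-1)$ for $n=N$, and $\vc O$ for $n>N$. Define $\vc B^{(N)}(n)$ likewise, and let $\vc\pi^{(N)}$ be the stationary distribution of the resulting chain. The truncation of a stable reflected chain is again stable and reflected, with the same $\vc A$. The mean removed increment is
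\[
\delta_N=\vc\pi(0)\ool B(N-1)\vc e+\sum_{k\ge1}\vc\pi(k)\ool A(N-1)\vc e.
\]
For a reflected chain, $\delta_N=\vc\varpi\ool A(N-1)\vc e$, which can be computed without knowing $\vc\pi$.

\begin{DEF}\label{def:LT}
A stable M/G/1-type Markov chain is called {\it long-tailed} if the following hold.
\begin{enumerate}
\item[(i)] $\vc P$ is irreducible and $\sum_{n\ge1}n\vc B(n)\vc e$ is finite.
\item[(ii)] There is a distribution on $\bbZ_+$ with tail $\ol F>0$ and $\ol F(N+1)/\ol F(N)\to1$, such that $\ool A(N)\vc e/\ol F(N)$ and $\ool B(N)\vc e/\ol F(N)$ have finite limits that are not both zero.
\end{enumerate}
\end{DEF}

\begin{PROP}[{\cite[Theorem 5.2]{OM22}}]\label{prop:OM}
Every long-tailed chain satisfies (\ref{eq:OM}).
\end{PROP}

In particular, a long-tailed BMAP/M/1 chain satisfies
\begin{equation}\label{eq:OM2}
\lim_{N\to\infty}\frac{\|\vc\pi^{(N)}(k)-\vc\pi(k)\|}{\delta_N/\mu}=\frac{\vc\pi(k)\vc e}{\vc\pi(0)\vc e}.
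\end{equation}

\section{Upper Bounds for the Level-wise Error}\label{sec:upper}

We first derive a difference formula for cumulative stationary probabilities. It reduces the error bounds to estimates for a Green function.

Let $\vc T$ be the substochastic matrix with blocks $\vc T(\ell;k)=\vc A(k-\ell)$, $\ell,k\in\bbZ_+$. It describes the {\it killed walk}, which has the increments $\xi_t$ and is killed when its level becomes negative. Let $\vc\varGamma=\sum_{t\ge0}\vc T^t$. Under Assumption~\ref{as:stable}, the walk is killed almost surely. Hence $\varGamma(z;u)\le\varGamma(u;u)<\infty$ for all states $z$ and $u$. We write
\[
\nabla\varGamma(z;k,j)=\varGamma(z;k,j)-\varGamma(z;k-1,j),\qquad\mbox{where }\varGamma(z;-1,j)=0.
\]

\begin{LEM}\label{lem:diff}
Consider two stable reflected chains whose blocks $\vc A(n)$ and $\vc A'(n)$ have the same sum $\vc A$. Their stationary distributions $\vc\pi$ and $\vc\pi'$ satisfy
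\begin{equation}\label{eq:diff}
\pi'(k,j)-\pi(k,j)=\sum_z\nu(z)\nabla\varGamma(z;k,j),
\end{equation}
where $\vc\varGamma$ belongs to the first chain, and
\begin{equation}\label{eq:nu}
\vc\nu(k)=\sum_{\ell\ge0}\vc\pi'(\ell)\{\ol{\vc A}(k-\ell)-\ol{\vc A'}(k-\ell)\},\qquad
\|\vc\nu\|\le\sum_n\vc\varpi|\ol{\vc A}(n)-\ol{\vc A'}(n)|\vc e.
\end{equation}
If $\vc A'(n)=\vc A^{(N)}(n)$, then $\vc\nu\ge\vc0$ and $\|\vc\nu\|=\delta_N$.
\end{LEM}

\begin{proof}
Let $\vc\varPi(k)=\sum_{\ell\le k}\vc\pi(\ell)$, and define $\vc\varPi'$ similarly. For $k\ge0$, we have $X_1\le k$ if and only if $X_0+\xi_1\le k$. Thus $\vc\varPi=\vc\varPi\vc T$, and
\[
\vc\varPi'(k)=\sum_\ell\vc\pi'(\ell)\{\vc A-\ol{\vc A'}(k-\ell)\},\qquad
(\vc\varPi'\vc T)(k)=\sum_\ell\vc\pi'(\ell)\{\vc A-\ol{\vc A}(k-\ell)\}.
\]
Therefore $\vc x=\vc\varPi'-\vc\varPi$ satisfies $\vc x=\vc\nu+\vc x\vc T$, and so $\vc x=\vc\nu\sum_{t<r}\vc T^t+\vc x\vc T^r$.

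The vector $\vc\omega=(\vc\varpi,\vc\varpi,\dots)$ satisfies $\vc\omega\vc T\le\vc\omega$. Since $\vc x(\ell)\to\vc0$, for each $\varepsilon>0$ the vector $|\vc x|$ is at most $\varepsilon\vc\omega$ plus a finitely supported vector. As $\vc T^r\to\vc O$ entrywise, it follows that $\vc x\vc T^r\to\vc0$ entrywise. Hence $\vc x=\vc\nu\vc\varGamma$, which gives (\ref{eq:diff}). The statements on $\|\vc\nu\|$ follow from $\sum_\ell\vc\pi'(\ell)=\vc\varpi$ and $\ol{\vc A}(n)-\ol{\vc A^{(N)}}(n)=\ol{\vc A}(n)\one(n\ge N)$.
\end{proof}

\begin{LEM}\label{lem:green}
If Assumption~\ref{as:stable} holds and $\mu>0$, then, for all $z$, $k$, and $j$,
\begin{subequations}
\begin{align}
|\nabla\varGamma(z;k,j)|&\le1/\mu,\label{eq:g1}\\
\textstyle\sum_j|\nabla\varGamma(z;k,j)|&\le C\log(k+2)/\mu,\label{eq:g2}\\
\textstyle\sum_{\ell=0}^k\sum_j|\nabla\varGamma(z;\ell,j)|&\le C(k+1)/\mu.\label{eq:g3}
\end{align}
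\end{subequations}
\end{LEM}

\begin{proof}
The proof is given in Appendix~\ref{app:green}.
\end{proof}

Substituting Lemma~\ref{lem:green} into (\ref{eq:diff}) proves the following theorem.

\begin{THM}\label{th:upper}
Consider a stable reflected chain with $M$ phases and $\mu>0$. For all $N\in\bbN$, $k\in\bbZ_+$, and all phases $j$,
\begin{subequations}
\begin{align}
|\pi^{(N)}(k,j)-\pi(k,j)|&\le\delta_N/\mu,\label{eq:u1}\\
\|\vc\pi^{(N)}(k)-\vc\pi(k)\|&\le\min\{M,\,C\log(k+2)\}\,\delta_N/\mu,\label{eq:u2}\\
\textstyle\sum_{\ell=0}^k\|\vc\pi^{(N)}(\ell)-\vc\pi(\ell)\|&\le C(k+1)\,\delta_N/\mu.\label{eq:u3}
\end{align}
\end{subequations}
\end{THM}

The theorem needs no condition on the tails beyond the finite mean implied by stability. By (\ref{eq:balance}), equality holds in (\ref{eq:u1}) when $M=1$ and $k=0$. Inequality (\ref{eq:u3}) shows that the logarithm disappears on averaging over the levels $0,\dots,k$.

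\begin{REM}
The queue length distribution of a stable BMAP/GI/1 queue is the stationary distribution of a chain with $X_{t+1}=\max(X_t,1)+\xi_{t+1}$ \cite{Taki00}, and this chain always has $\mu>0$. The proof of Lemma~\ref{lem:diff} applies to it once the block row of $\vc T$ for level zero is replaced by zero. The vector $\vc\nu=\vc\varPi'-\vc\varPi'\vc T$ is then nonnegative, with mass at most $\EE(\xi_1-N+1)^+=\vc\varpi\ool A(N-2)\vc e$. The new Green function has mass one on level zero, and on the positive levels it is $\vc\varGamma$ shifted by one level. Thus (\ref{eq:u2}) and (\ref{eq:u3}) hold for these queues too, with $\vc\varpi\ool A(N-2)\vc e$ in place of $\delta_N$, $M+1$ in place of $M$, and a larger $C$.
\end{REM}

\section{Lower Bounds for the Level-wise Error}\label{sec:lower}

This section shows that (\ref{eq:u2}) is sharp among long-tailed chains. We construct chains with bounded increments and then attach a small long tail by the next lemma. Let $q$ be the distribution on $\bbZ_+$ with $q(n)$ proportional to $(n+1)^{-3}$.

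\begin{LEM}\label{lem:tail}
Consider a stable reflected chain with bounded increments and $\ol{\vc A}(-1)\ne\vc O$. Define another reflected chain by $\vc A_\eta(-1)=\vc A(-1)$ and
\[
\vc A_\eta(n)=(1-\eta)\vc A(n)+\eta q(n)\ol{\vc A}(-1),\qquad n\in\bbZ_+.
\]
For small $\eta>0$, the new chain is stable, and it is long-tailed if it is irreducible. It is irreducible if the original chain is a BMAP/M/1 chain. For fixed $k$ and $N$, its quantities $\sigma$, $\delta_N$, $\vc\pi(k)$, and $\vc\pi^{(N)}(k)$ tend to the original ones as $\eta\downarrow0$.
\end{LEM}

\begin{proof}
Since $q$ has a finite mean, $\sigma$ and $\delta_N$ change by $O(\eta)$. The sum $\vc A$ is unchanged. Hence Lemma~\ref{lem:diff} applies, with $\|\vc\nu\|=O(\eta)$, to the two chains and also to their truncations. Each column of $\vc\varGamma$ is bounded, and so the stationary probabilities converge. Definition~\ref{def:LT}~(ii) holds with $\ol F(N)=1/(N+2)$. Finally, let $\vc A(-1)=\mu\vc I$ with $0<\mu<1$. The new chain can then reach any phase at an arbitrarily high level and descend in that phase. It is thus irreducible.
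\end{proof}

We now state the main result.

\begin{THM}\label{th:main}
There is an absolute constant $c>0$ with the following property. For every $k\in\bbZ_+$, there is a long-tailed BMAP/M/1 chain with $\mu=1/2$ such that
\[
\lim_{N\to\infty}\frac{\|\vc\pi^{(N)}(k)-\vc\pi(k)\|}{\delta_N/\mu}\ge c\log(k+2).
\]
\end{THM}

\begin{proof}
The construction is given in Appendix~\ref{app:main}.
\end{proof}

Theorems~\ref{th:upper} and \ref{th:main} have a consequence that does not mention truncation.

\begin{COR}\label{cor:queue}
With the supremum taken over all BMAP/M/1 chains,
\[
c\log(k+2)\le\sup\frac{\vc\pi(k)\vc e}{\vc\pi(0)\vc e}\le C\log(k+2),\qquad k\in\bbZ_+.
\]
\end{COR}

\begin{proof}
For the supremum over long-tailed BMAP/M/1 chains, combine (\ref{eq:OM2}) with the two theorems. The ratio for any other BMAP/M/1 chain is a limit of ratios for long-tailed ones: first truncate the chain and use (\ref{eq:u1}), and then apply Lemma~\ref{lem:tail}.
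\end{proof}

The number of phases used for Theorem~\ref{th:main} is exponential in $k$. At a finite truncation parameter, the logarithm already appears with $O(\log k)$ phases.

\begin{THM}\label{th:few}
There is an absolute constant $c>0$ with the following property. For every $M\in\bbN$ and $k\in\bbZ_+$, there are a long-tailed BMAP/M/1 chain with at most $M$ phases and an $N\in\bbN$ such that
\[
\|\vc\pi^{(N)}(k)-\vc\pi(k)\|\ge c\min\{M,\log(k+2)\}\,\delta_N/\mu>0.
\]
\end{THM}

\begin{proof}
The construction is given in Appendix~\ref{app:few}.
\end{proof}

Two examples show that the hypotheses of Theorem~\ref{th:upper} are needed even in the limit (\ref{eq:OM}).

\begin{EXA}[Downward steps that change the phase]
Let $k\ge1$, and consider a reflected chain with phases $0,\dots,k$. From phase $j$, the pair (increment, new phase) is $(-1,(j-1)^+)$ or $(k-j,k)$, each with probability $1/2$. Then $\varpi_k=1/2$, $\varpi_0=2^{-k}$, and $\sigma=-2^{-k-1}$. The states $(j,j)$ form a closed set. Hence $\vc\pi(k)\vc e=1/2$ and $\vc\pi(k)\vc e/(-\sigma)=2^k$.

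The chain given by Lemma~\ref{lem:tail} is irreducible, because every state leads to $(0,0)$, and $(0,0)$ leads to $(x,j)$ through $(x+k-j,k)$. For small $\eta$, we thus have a long-tailed reflected chain with $\vc A(-1)\vc e=\vc e/2$ whose limit (\ref{eq:OM}) has norm at least $2^{k-1}$. Therefore $\mu$ cannot be replaced by $\min_i(\vc A(-1)\vc e)_i$.
\end{EXA}

\begin{EXA}[A boundary that resets the phase]
Let level zero have one state, let $0<\theta<1/2$, and let $\eta>0$ be small. Set $\vc A(-1)=\vc I/2$, $\vc B(-1)=\vc e/2$, $B(0)=0$, and
\[
\vc A(0)=\begin{pmatrix}\frac12-\eta&\eta\\ \eta^2&\theta-\eta^2\end{pmatrix},\qquad
\vc A(1)=\begin{pmatrix}0&0\\0&\frac12-\theta\end{pmatrix}.
\]
For $n\ge1$, set $\vc B(n)=\{(1-\eta)\one(n=1)+\eta q(n-1)\}(1,0)$. This chain is long-tailed, and $\sigma\to-\theta$ as $\eta\downarrow0$.

The drift is at most $-\theta$ in both phases, so the mean passage time from level $n$ to level zero is at most $n/\theta$. Hence, as $\eta\downarrow0$, the mean length of a cycle from level zero tends to $3$, and the mean time at level one in a cycle tends to $2$. It follows that $\vc\pi(1)\vc e/(-\sigma)\to2/(3\theta)$. Since $\theta$ is arbitrary, a general boundary admits no uniform bound, even for $M=2$, $k=1$, and $\mu=1/2$.
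\end{EXA}

\section{Concluding Remarks}\label{sec:concl}

For stable reflected chains with $\mu>0$, we have shown that the rate $\delta_N$ in (\ref{eq:OM}) is valid for every $N$, uniformly in the load and the phase process. Measured against $\delta_N/\mu$, the worst-case error is exactly one for a single state, and has the order $\min\{M,\log(k+2)\}$ for level $k$. In particular, any $N$ with $\delta_N\le\mu\varepsilon$ gives accuracy $\varepsilon$ at every state. We have not tried to optimize the constant $C$, and the value given by the proof is large.

Two questions remain. The first is how many phases are needed for the lower bound in Theorem~\ref{th:main}. Theorem~\ref{th:upper} requires at least $c\log k$, whereas our construction uses exponentially many. The second is whether the supremum in Corollary~\ref{cor:queue}, divided by $\log k$, converges as $k\to\infty$.

\appendix

\section{Proof of Lemma~\ref{lem:green}}\label{app:green}

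\subsection{The state-wise bound}

Let $u=(k,j)$. If $k=0$, each visit to $u$ is followed by killing with probability at least $\mu$, and (\ref{eq:g1}) follows.

Let $k\ge1$, $v=(k-1,j)$, and $f(z)=\varGamma(z;u)-\varGamma(z;v)$. Since $T(u;v)\ge\mu$, the mean number of visits to $u$ before the first visit to $v$ is at most $1/\mu$. Next, iterate the inequality
\[
\omega(y)\ge\omega(v)T(v;y)+\sum_{x\ne v}\omega(x)T(x;y).
\]
This shows that the mean number of visits to $u$ during an excursion from $v$ is at most $\omega(u)/\omega(v)=1$. Hence $f(z)\le1/\mu$.

For the opposite inequality, note that
\[
\varGamma(u;v)\le\varGamma(v;v)\le\varGamma(u;u)\le1/\mu+\varGamma(v;u),
\]
where the middle inequality follows by raising paths by one level. Thus $f(u)\ge0$ and $f(v)\ge-1/\mu$. The strong Markov property at the first entrance to $\{u,v\}$ gives $f(z)\ge-1/\mu$ for all $z$. This proves (\ref{eq:g1}).

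\subsection{Reduction to a deterministic problem}

The lazy killed walk with matrix $(\vc I+\vc T)/2$ has the Green function $2\vc\varGamma$. Since $\vc A(-1)\ge\mu\vc I$, it can be generated as follows. Each step is, independently with probability $\mu$, a {\it coin step}. A coin step keeps the phase and has increment $-1$ or $0$ according to a fair coin. The other steps use the remaining part of the kernel.

Start the walk at $z$. Condition on the types of all steps, on all phases, and on the increments of the non-coin steps, but not on the coins. Let $p_t(y)$ be the conditional probability that the walk is alive and at level $y$ at time $t$. Let $\calT$ be the set of $t$ such that the step from $t$ to $t+1$ is a coin step.

Then $p_0$ is a unit point mass, and $p_{t+1}$ is obtained from $p_t$ in two stages:
\begin{enumerate}
\item[(i)] if $t\in\calT$, apply the averaging $p(y)\mapsto\{p(y)+p(y+1)\}/2$, and otherwise apply a translation;
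\item[(ii)] delete the mass on the negative integers.
\end{enumerate}
These operations preserve log-concavity without internal zeros. Hence each $p_t$ is finitely supported, log-concave, and unimodal.

We have $2\varGamma(z;k,j)=\EE\sum_t\one(J_t=j)p_t(k)$, and the event $\{t\in\calT\}$ is independent of $p_t$. Therefore
\begin{equation}\label{eq:reduce}
\sum_j|\nabla\varGamma(z;k,j)|\le\frac1{2\mu}\,\EE\sum_{t\in\calT}|p_t(k)-p_t(k-1)|.
\end{equation}
We bound the sum on the right for every realization. Below, $h$ and $w$ range over $1,2,4,\dots$.

\subsection{A monotone functional}

Let $\phi(a,b)=ab/(a+b)$, with $\phi(0,0)=0$. For a finitely supported $p\ge0$, define
\[
\varPhi_w(p)=\sum_y\phi(p(y),p(y-w)),\qquad
D_w(p)=\sum_y\frac{\{r(y+1)-r(y)\}^2}{2/s(y)+2/s(y+1)},
\]
where $s(y)=p(y)+p(y-w)$ and $r(y)=p(y-w)/s(y)$. Terms with $s(y)s(y+1)=0$ are omitted from $D_w$.

If $s=a+b$ and $r=b/s$, then $\phi(a,b)=b-sr^2$. With the same notation for $(a',b')$, this gives
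\[
\phi(a+a',b+b')-\phi(a,b)-\phi(a',b')=\frac{ss'}{s+s'}(r-r')^2.
\]
Thus averaging increases $\varPhi_w(p)$ by exactly $D_w(p)$. Translation leaves $\varPhi_w$ unchanged. The partial derivatives of $\phi$ lie in $[0,1]$, so deletion decreases $\varPhi_w$ by at most twice the deleted mass.

Consequently, $\varPhi_w(p_t)-2\sum_yp_t(y)$ is nondecreasing in $t$, and it increases by at least $D_w(p_t)$ when $t\in\calT$. It starts at $-2$, and it is never positive because $\phi(a,b)\le(a+b)/4$. Hence
\begin{equation}\label{eq:diss}
\sum_{t\in\calT}D_w(p_t)\le2.
\end{equation}

Call $y$ an {\it $h$-steep point} of $p$ if $p(y)>0$ and $\min\{p(y-h),p(y+h)\}\le p(y)/4$. Let $m_h(p)$ be the largest value of $p$ at an $h$-steep point, with $m_h(0)=0$.

\begin{LEM}\label{lem:steep}
If $p\ge0$ is finitely supported and unimodal, then
\[
m_h(p)\le1800\sum_{w\le h}wD_w(p).
\]
\end{LEM}

\begin{proof}
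Suppose that $\lambda=m_h(p)>0$. Let $w\le h$ be the least power of two for which there is a $w$-steep point $y$ with $p(y)\ge\lambda$. If $p(x)\ge\lambda$, then $p(x')\ge p(x)/4$ for all integers $x'$ with $|x'-x|\le w/2$. This is trivial for $w=1$, and otherwise it follows from minimality and unimodality. Hence
\begin{equation}\label{eq:slow}
s(u)\ge p(x)/4\qquad\mbox{if $p(x)\ge\lambda$ and $x\le u\le x+w$}.
\end{equation}

If $p(y-w)\le p(y)/4$, set $y_i=y+iw$. Otherwise $p(y+w)\le p(y)/4$, and we set $y_i=y-iw$. Let $n\ge1$ be the first index with $p(y_n)<2p(y_{n-1})$. Then $p(y_i)\ge2^i\lambda$ for $i<n$.

Consider the interval $\bigcup_{i<n}[y_i,y_i+w]$. In the first case, the values of $r$ at its endpoints satisfy $r(y)\le1/5$ and $r(y_n)>1/3$. In the second case, they satisfy $r(y_{n-1})<2/3$ and $r(y+w)\ge4/5$. Thus $r$ changes by more than $2/15$ across the interval. By (\ref{eq:slow}), the sum of $2/s(u)+2/s(u+1)$ over its edges is at most
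\[
\sum_{i<n}\frac{16w}{2^i\lambda}\le\frac{32w}{\lambda}.
\]
The Cauchy--Schwarz inequality gives $(2/15)^2\le32wD_w(p)/\lambda$, that is, $\lambda\le1800wD_w(p)$.
\end{proof}

Lemma~\ref{lem:steep} and (\ref{eq:diss}) yield
\begin{equation}\label{eq:msum}
\sum_{t\in\calT}m_h(p_t)\le7200h.
\end{equation}

\subsection{The level-wise bounds}

Let $H$ be the least power of two greater than $k$, and write $p=p_t$. Every $y\le k$ with $p(y)>0$ is $H$-steep, because $p(y-H)=0$. By unimodality,
\[
\sum_{\ell=0}^k|p(\ell)-p(\ell-1)|\le2\max_{\ell\le k}p(\ell)\le2m_H(p).
\]
Together with (\ref{eq:reduce}) and (\ref{eq:msum}), this proves (\ref{eq:g3}).

Next, suppose that $p(k)\ne p(k-1)$. Let $y\in\{k-1,k\}$ be the point with the larger value, and write $|p(k)-p(k-1)|=\theta p(y)$ with $0<\theta\le1$. If $\theta\le2/H$, then $\theta p(y)\le2m_H(p)/H$.

Otherwise, let $h$ be the least power of two with $h\theta\ge2$. Then $2\le h\le H$ and $\theta<4/h$. By log-concavity, one of $p(y\pm h)$ is at most $(1-\theta)^hp(y)\le p(y)/4$. Thus $y$ is $h$-steep, and $\theta p(y)\le4m_h(p)/h$.

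In both cases,
\[
|p(k)-p(k-1)|\le4\sum_{h\le H}\frac{m_h(p)}{h}.
\]
The sum has $1+\log_2H$ terms. Hence (\ref{eq:reduce}) and (\ref{eq:msum}) prove (\ref{eq:g2}).\qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

By Lemma~\ref{lem:tail} and (\ref{eq:OM2}), it suffices to find a BMAP/M/1 chain with bounded increments and $\mu=1/2$ such that
\begin{equation}\label{eq:goal}
\vc\pi(k)\vc e\ge c\log(k+2)\,\vc\pi(0)\vc e.
\end{equation}
The M/M/1 chain with load $\rho=1-1/(k+2)$ has $\pi(k)/\pi(0)=\rho^k\ge\re^{-1}$. We may therefore assume that $k$ exceeds any given absolute constant.

The arrival process will use its own past to guess the queue length, and then add a batch that moves the guessed value to $k$. We first study how well one can guess.

\subsection{An auxiliary random walk}

Let $d=\lceil\sqrt k\rceil$. Let $\varLambda\ge6$ be an integer, which is fixed as an absolute constant in the proof of Lemma~\ref{lem:overlap}. The constants $c$ and $C$ may depend on $\varLambda$.

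A {\it geometric variable} means a variable $g$ with $\PP(g=n)=2^{-n-1}$, $n\in\bbZ_+$. It has mean $1$ and variance $2$, and $\log\EE\re^{x(g-1)}=O(x^2)$ for $|x|\le1/4$.

Let $\zeta_1,\zeta_2,\dots$ be fair signs. Let each of $S_1,S_2,\dots$ be a sum of $4k$ geometric variables. All the signs and geometric variables are independent. Define
\[
a_n=4k-1+\varLambda d\zeta_n,\qquad Z_n=\sum_{s=1}^n(a_s-S_s),\qquad W=\sup_{n\ge0}Z_n.
\]
We have $\EE Z_1=-1$ and $\log\EE\re^{\gamma Z_1}\le-\gamma+Ck\gamma^2$ for $0\le\gamma\le1/4$. Hence
\begin{equation}\label{eq:mgf}
\EE\re^{\gamma Z_1}\le\re^{-\gamma/2}\qquad\mbox{for }\gamma=c/k.
\end{equation}

\begin{LEM}\label{lem:W}
We have $\PP(W\le y)\ge cy/k$ for $0\le y\le k$, and $\PP(W\le y)\le16(y+d)/k$ for $y\ge0$.
\end{LEM}

\begin{proof}
By (\ref{eq:mgf}), $\re^{\gamma Z_n}$ is a supermartingale. Hence $\PP(W>y)\le\re^{-\gamma y}$, which gives the first bound.

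Chebyshev's inequality gives $\PP(|S_1-4k|\le4d)\ge1/2$. Since $\varLambda\ge6$, both $\PP(Z_1\ge d)$ and $\PP(Z_1\le-d)$ are at least $1/4$. Let $Z'$ be a copy of $Z_1$ independent of $W$. Then $(W+Z')^+$ has the same law as $W$, and therefore
\[
1=\EE(W+Z')^-\ge\PP(W=0)\,d/4.
\]
Now $\PP(W\le y)$ equals $\PP(W=0)$ times the mean number of strict ascending ladder points with height at most $y$, the origin included. From any ladder point, the next step is at least $d$ with probability at least $1/4$. Hence each interval $[md,(m+1)d)$ contains at most $4$ ladder points on average. It follows that $\PP(W\le y)\le(4/d)\cdot4(y/d+1)\le16(y+d)/k$.
\end{proof}

\subsection{Guessing the scale of the maximum}

Let $h_i=2^id$ for $1\le i\le i_*$, where $i_*$ is the largest integer with $2^{i_*}d\le k/4$. Then $i_*\ge c\log k$ and $4^{i_*}\le k$. Define
\[
f_i=\frac{\PP(W\le h_i\mid\zeta_1,\dots,\zeta_k)}{h_i}.
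\]
Lemma~\ref{lem:W} gives $\EE f_i\ge c/k$. The next lemma shows that distant scales draw this expectation from nearly disjoint sets of signs.

\begin{LEM}\label{lem:overlap}
For a suitable absolute constant $\varLambda$,
\[
\EE\min(f_i,f_j)\le C\re^{-c(j-i)}/k,\qquad1\le i<j\le i_*.
\]
\end{LEM}

\begin{proof}
Let $m=j-i$. Write $Z_n=d(\varLambda\alpha_n-\beta_n)$, where
\[
\alpha_n=\sum_{s\le n}\zeta_s,\qquad\beta_n=\frac1d\sum_{s\le n}(S_s-4k+1),
\]
and define
\[
R=\sum_{r=i+1}^j2^{-r}\alpha_{4^r}^+,\qquad R'=\sum_{r=i+1}^j2^{-r}|\beta_{4^r}|.
\]
On $\{W\le h_i\}$, we have $\varLambda\alpha_n^+\le2^i+|\beta_n|$ for every $n$. Thus
\begin{equation}\label{eq:RR}
\varLambda R\le1+R'\qquad\mbox{on }\{W\le h_i\}.
\end{equation}

We first estimate $R$. H\"older's inequality and $\EE\alpha_n^4\le3n^2$ give $\EE\alpha_n^+\ge\sqrt n/4$, so that $\EE R\ge m/4$. Changing $\zeta_s$ changes $R$ by at most $4\cdot2^{-r}$, where $r$ is the least integer such that $r>i$ and $4^r\ge s$. The squares of these bounds, over $s\le4^j$, sum to at most $16m$. The bounded differences inequality \cite{McDi89} therefore gives
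\begin{equation}\label{eq:R}
\PP(R\le m/8)\le\exp\left\{-\frac{2(m/8)^2}{16m}\right\}=\re^{-m/512}.
\end{equation}

We next estimate $R'$. Let $\varDelta_{i+1}=\beta_{4^{i+1}}$, and let $\varDelta_r=\beta_{4^r}-\beta_{4^{r-1}}$ for $i+1<r\le j$. These variables are independent, and $R'\le2\sum_r2^{-r}|\varDelta_r|$. The mean of $2^{-r}\varDelta_r$ lies in $[0,1]$, because $2^r\le d$. Its centered part is a sum of at most $4k\cdot4^r$ centered geometric variables, divided by $2^rd$. Hence $\EE\exp(2\cdot2^{-r}|\varDelta_r|)\le C_0$, where $C_0$ is an absolute constant that does not depend on $\varLambda$. We fix $\varLambda\ge6$ with $C_0\re^{1-\varLambda/8}\le1/16$. Markov's inequality gives
\begin{equation}\label{eq:Rprime}
\PP(R'\ge\varLambda m/8-1)\le C_0^m\re^{1-\varLambda m/8}\le16^{-m}.
\end{equation}

Let $n=4^j$, and let $E$ be any event determined by $(\zeta_s,S_s)$, $s\le n$. Since $n\le d^2$, we have $\EE Z_n^2\le Cnd^2=Ch_j^2$. Apply Lemma~\ref{lem:W} to the walk after time $n$, and then the Cauchy--Schwarz inequality. This gives
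\begin{equation}\label{eq:CS}
\PP(E,\,W\le h_j)\le\frac{16}k\,\EE[\one(E)(h_j+|Z_n|+d)]\le\frac{Ch_j}k\sqrt{\PP(E)}.
\end{equation}

Finally, $R$ is a function of $\zeta_1,\dots,\zeta_k$. Hence (\ref{eq:RR})--(\ref{eq:CS}) yield
\begin{align*}
\EE\min(f_i,f_j)
&\le\frac{\PP(R\le m/8,\,W\le h_j)}{h_j}+\frac{\PP(R>m/8,\,W\le h_i)}{h_i}\\
&\le\frac{\PP(R\le m/8,\,W\le h_j)}{h_j}+\frac{\PP(R'\ge\varLambda m/8-1,\,W\le h_j)}{h_i}\\
&\le\frac Ck\left(\re^{-m/1024}+2^m4^{-m}\right).\qedhere
\end{align*}
\end{proof}

For nonnegative numbers, $\max_if_i\ge\sum_if_i-\sum_{i<j}\min(f_i,f_j)$. Apply this to the indices divisible by an integer $b$. If $b$ is a sufficiently large absolute constant, then
\begin{equation}\label{eq:max}
\EE\max_if_i\ge\frac{\lfloor i_*/b\rfloor}k\Bigl(c-C\sum_{m\ge1}\re^{-cbm}\Bigr)\ge\frac{c\log k}k.
\end{equation}
Let $\hat h(\zeta_1,\dots,\zeta_k)=h_i$, where $i$ is the least index that maximizes $f_i$. Then $2d\le\hat h\le k/4$ and
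\begin{equation}\label{eq:hhat}
\EE\bigl[\one(W\le\hat h)/\hat h\bigr]=\EE\max_if_i.
\end{equation}

\subsection{Construction of the chain}

With probability $1/2$, a step of the chain is a {\it service offer}, which has increment $-1$ and keeps the phase. Otherwise it is a {\it tick}, at which the phase is updated and a possibly empty batch arrives. Each tick is thus followed by a geometric number of service offers.

The ticks are grouped into {\it slots} of $4k$ ticks. A slot ends just before the first tick of the next one. At the first tick of a slot, we do the following:
\begin{enumerate}
\item[(i)] evaluate $\hat h$ at the signs of the preceding $k$ slots, listed from the most recent;
\item[(ii)] draw $U$ uniformly from the integers in $[-\hat h,2\hat h]$, so that $|U|\le k/2$;
\item[(iii)] draw a new fair sign $\zeta$ for the present slot.
\end{enumerate}
The batch sizes in the slot are
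\[
\begin{array}{c|cccc}
\mbox{tick}&1&2,\dots,k&k+1&k+2,\dots,4k\\ \hline
\mbox{batch size}&k-U&1&2k+U+\varLambda d\zeta&0
\end{array}
\]
For large $k$ they are nonnegative. Their total is $4k-1+\varLambda d\zeta\le5k$, which does not depend on $U$.

The phase records the tick number, $U$, and the latest $k$ signs, including the present one. This finite phase chain has a single closed class. Indeed, every phase leads to the one with tick number $1$, $U=0$, and all signs positive. We restrict the phases to this class. The result is a BMAP/M/1 chain with bounded increments and $\mu=1/2$, for which
\begin{equation}\label{eq:idle}
\sigma=-\frac12+\frac12\cdot\frac{4k-1}{4k}=-\frac1{8k},\qquad\vc\pi(0)\vc e=\frac1{4k}.
\end{equation}

\subsection{The stationary probability of level $k$}

Observe the chain at the beginnings of slots, in steady state. Let $X$ be the level just before the first tick of the present slot. Number the preceding slots backward by $n=1,2,\dots$. Their signs, total arrivals, and numbers of service offers are distributed as $\zeta_n$, $a_n$, and $S_n$ above, and we use the same symbols for them.

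Let $Y_n\in[0,a_n]$ be the level at the end of slot $n$ if that slot were started empty. The slot maps a level $x$ to $\max(x+a_n-S_n,Y_n)$, and $Y_n\ge(a_n-S_n)^+$. Loynes' construction gives
\begin{equation}\label{eq:XW}
X=\sup_{n\ge1}(Z_{n-1}+Y_n)\ \ge\ \sup_{n\ge1}\{Z_{n-1}+(a_n-S_n)^+\}=W.
\end{equation}

Within a slot, let $g_t$ be the number of service offers following tick $t$, and let $V_t=\sum_{s\le t}(g_s-1)$. Call the slot {\it bad} if $\max_{t\le k}V_t\ge k/2-1$. By Chernoff's bound, this has probability at most $\re^{-ck}$. If a slot is not bad, no service offer finds the system empty before tick $k+1$. No customers arrive after that tick. Hence $Y_n=(a_n-S_n)^+$ unless slot $n$ is bad.

By (\ref{eq:XW}), the event $X\ne W$ therefore requires a bad slot $n$ with $Z_{n-1}>-5k$. Whether slot $n$ is bad is independent of $Z_{n-1}$. Using (\ref{eq:mgf}), we obtain
\begin{equation}\label{eq:bad}
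\PP(X\ne W)\le\re^{-ck}\sum_{n\ge0}\re^{5k\gamma-n\gamma/2}\le Ck\re^{-ck}.
\end{equation}

Fix $t\in\{1,\dots,k\}$. If $X=W$ and the present slot is not bad, the level just after its tick $t$ is $W+k-U-V_{t-1}$. The variable $V_{t-1}$ is independent of $(W,\hat h,U)$, and $\PP(|V_{t-1}|\le2d)\ge1/2$. If $W\le\hat h$ and $|V_{t-1}|\le2d$, then $W-V_{t-1}$ lies in $[-\hat h,2\hat h]$. Thus (\ref{eq:max}) and (\ref{eq:hhat}) give
\[
\PP(U=W-V_{t-1})\ge\frac12\,\EE\left[\frac{\one(W\le\hat h)}{3\hat h+1}\right]\ge\frac18\,\EE\max_if_i\ge\frac{c\log k}k.
\]
The exceptional events have exponentially small probability, by (\ref{eq:bad}). Hence, for large $k$, the level just after tick $t$ equals $k$ with probability at least $c(\log k)/k$.

The ticks numbered $1,\dots,k$ make up the fraction $1/8$ of all steps in the long run. Therefore $\vc\pi(k)\vc e\ge c(\log k)/k$. Together with (\ref{eq:idle}), this proves (\ref{eq:goal}).\qed

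\section{Proof of Theorem~\ref{th:few}}\label{app:few}

Let $L\ge2$ be a large absolute integer constant, chosen below. If $M=1$ or $k<L^3$, then $\min\{M,\log(k+2)\}$ is bounded. In that case, take the M/M/1 chain at the beginning of Appendix~\ref{app:main}, apply Lemma~\ref{lem:tail}, and use (\ref{eq:OM2}) with a large $N$.

Otherwise, let $m\ge1$ be the largest integer with $m\le M-1$ and $L^{2m+1}\le k$. Then $m\ge c\min\{M,\log(k+2)\}$. Define a reflected chain with phases $0,\dots,m$ and $\vc A(-1)=\vc I/3$, whose other transitions are as follows.
\begin{enumerate}
\item[(i)] In phase $0$, with probability $\varepsilon$, the increment is $k+1$ and the phase becomes $1$.
\item[(ii)] In phase $j\ge1$, with probability $1/3$, the increment is $1$ and the phase is kept.
\item[(iii)] In phase $j\ge1$, with probability $L^{-4j}$, the increment is $L^{2j+1}$ and the phase becomes $j+1$ modulo $m+1$.
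\end{enumerate}
With the remaining probability the state is unchanged. As $\varepsilon\downarrow0$, we have $\varpi_0\to1$ and $\sigma\to-1/3$. Thus this is a BMAP/M/1 chain for small $\varepsilon>0$.

Take $N=k$, so that only transition (i) is truncated. Then $\delta_N=\varepsilon\varpi_0$. By (\ref{eq:nu}), the probability vector $\vc\nu/\delta_N$ has mass $\pi^{(N)}(0,0)/\varpi_0$ at $z=(k,1)$. This mass tends to one as $\varepsilon\downarrow0$, by (\ref{eq:balance}) for the truncated chain. Hence (\ref{eq:diff}) and (\ref{eq:g1}) give
\begin{equation}\label{eq:few}
\frac{\pi^{(N)}(k,j)-\pi(k,j)}{\delta_N}=\nabla\varGamma(z;k,j)+o(1)\qquad\mbox{as }\varepsilon\downarrow0.
\end{equation}

Fix $j\in\{1,\dots,m\}$, and start the killed walk at $z$. The probability that it makes transition (i) before being killed tends to zero with $\varepsilon$. By (\ref{eq:g1}) and the strong Markov property, only the first sojourn in phase $j$ contributes to $\nabla\varGamma(z;k,j)$, up to $o(1)$.

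During that sojourn, the mean number of steps from level $k$ to $k-1$ is one third of the mean time at level $k$. Likewise, the mean number of steps from $k-1$ to $k$ is one third of the mean time at level $k-1$. Counting crossings gives
\begin{equation}\label{eq:cross}
\nabla\varGamma(z;k,j)=3(P_{\rm in}-P_{\rm out})+o(1).
\end{equation}
Here $P_{\rm in}$ and $P_{\rm out}$ are the probabilities that the walk is alive and at a level at least $k$ at the first and the last epoch of the sojourn, respectively.

To estimate them, first ignore the killing. Let $Q_i$ be the sum of the $\pm1$ steps made in the first sojourn in phase $i$. It is a simple random walk evaluated at an independent, geometrically distributed time $K_i$ with mean $\frac23L^{4i}$. The $Q_i$ are therefore independent and symmetric, and
\[
\EE Q_i^2\le L^{4i},\qquad\max_y\PP(Q_i=y)\le\EE(K_i+1)^{-1/2}\le C_1L^{-2i},
\]
where $C_1$ does not depend on $L$.

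Phase $j$ is entered at level $k+O_j$, where $O_j=\sum_{i=1}^{j-1}(Q_i+L^{2i+1})$. We have $O_1=0$. For $j\ge2$, the mean of $O_j$ is at least $L^{2j-1}$, its variance is at most $2L^{4j-4}$, and $\EE|O_j|\le2L^{2j-1}$. Thus, for every $j$,
\[
\PP(O_j<0)\le\frac2{L^2},\qquad
\PP(O_j+Q_j\ge0)\le\frac12+(\EE|O_j|+1)\frac{C_1}{L^{2j}}\le\frac12+\frac{3C_1}L.
\]
Killing before the end of phase $m$ requires the martingale formed by the $\pm1$ steps to fall below $-k$. By Doob's inequality, this has probability at most $2L^{4m}/k^2\le2/L^2$. Consequently,
\[
P_{\rm in}-P_{\rm out}\ge\frac12-\frac4{L^2}-\frac{3C_1}L\ge\frac13
\]
for a suitable absolute constant $L$.

For small $\varepsilon$, (\ref{eq:few}) and (\ref{eq:cross}) now give $\pi^{(N)}(k,j)-\pi(k,j)\ge\delta_N/2$ for all $j=1,\dots,m$. Hence
\[
\|\vc\pi^{(N)}(k)-\vc\pi(k)\|\ge\frac m6\cdot\frac{\delta_N}\mu.
\]
Lemma~\ref{lem:tail} provides a long-tailed BMAP/M/1 chain with the same phases for which this holds with $m/7$ in place of $m/6$.\qed

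\end{document}
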